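# An Auditing Test for Behavioral Shift with Optimal Detection Time up to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor of a language model pays for every query, so it matters how quickly a change in behavior is found. Richter et al. (2025) test whether the neural net distance between two behavior distributions exceeds a tolerance $\epsilon$, and obtain power one under a condition on the learning algorithm. We observe that for $\epsilon>0$ no algorithm meets this condition. We give a betting test for the same hypothesis that needs no such condition, and we determine its detection time to second order.

Let $\alpha$ be the level, let $K$ be the Kullback–Leibler divergence from the data distribution to the null, and put $\ell=\log(1/\alpha)+\log\log(16/K)$. For scalar scores and any fixed ReLU architecture, the test uses at most $(\ell+O(\ell^{1/3}))/K$ prompts on average. This holds uniformly in $\alpha$ and over alternatives near the null that satisfy a variance bound. We prove a matching lower bound for all sequential tests. For one hidden layer of width $w\le\ell$, the minimax value of $K$ times the expected detection time is $(1-\alpha)\ell+\Theta(w^{2/3}\ell^{1/3})$.

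## 1 Introduction

Deployed language models are updated often, and an update can alter behaviors that were evaluated before release. Richter et al. (2025) call the task of noticing such changes *behavioral shift auditing*. The auditor sends the same prompts to a baseline model and to the current model, scores the outputs, and raises an alarm once the two score distributions are shown to be more than $\epsilon$ apart. How many prompts does this take?

Two situations make an audit expensive. (1) *High stakes*: a regulator will act on the alarm and requires a very small false positive rate $\alpha$. (2) *Narrow margins*: a developer's update exceeds the tolerance by a small, unknown amount, so each prompt carries little information. These are known as the Wald and Farrell regimes. An audit can be in both at once.

The main theorem of Richter et al. (their Proposition 1) states that their test has level $\alpha$, and that it has power one if the learning algorithm satisfies a growth condition at every alternative. It gives no bound on the detection time. We improve it in three ways.

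- We remove the growth condition by changing the bet and specifying the training rule.
- We bound the expected detection time in finite samples. The leading term is $\ell/K$, with constant one, in both regimes simultaneously. The remainder is of order $\ell^{1/3}/K$ for a single behavior (Theorem 1).
- We show that no sequential test improves on these two terms in the minimax sense, apart from a factor $1-\alpha$ that a coin flip provides (Theorem 2 and Corollary 1). The cube root is unavoidable even for a network with one hidden unit.

Recent general theory already gives the existence of consistent tests that are first-order optimal as $\alpha\to0$ at a fixed alternative. Our main contributions are the uniform leading constant and the matching second-order bounds.

## 2 Related Work

**Auditing with a tolerance.** The test of Richter et al. (2025) extends the equality tests of Shekhar & Ramdas (2024) and Pandeva et al. (2024). González et al. (2025) test whether a kernel distance exceeds a tolerance. They subtract the tolerance inside the bet and learn a stake, and they point out that this grows faster than the score of Richter et al. We use their form of bet. Their expected stopping time is $O(\Delta^{-2}\log(1/(\alpha\Delta^2)))$, where $\Delta$ is the excess distance. The confidence sequences of Manole & Ramdas (2023) also give tolerance tests, with iterated-logarithm rates. Neither analysis identifies the optimal constant.

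**Optimal tests of power one.** Ram & Ramdas (2026) construct consistent tests with optimal wealth growth for weakly compact nulls, which include ours. Ramdas (2026) and Degenne & Serré (2026) treat first-order optimality in still greater generality. Agrawal et al. (2026) obtain the sharp constant in the Wald regime and the order $K^{-1}\log\log(1/K)$ in the Farrell regime, the latter under sufficient conditions. They leave higher-order optimality open in both regimes. The closest result for a tolerance null is that of Saha & Ramdas (2026). For a total variation ball on a finite alphabet, they attain the Wald constant and the Farrell order with one test. Deep & Agrawal (2026) prove a central limit theorem for a stopping time in testing a bounded mean.

**Sharp parametric results.** For one-parameter exponential families, the small-gap constant goes back to Farrell (1964); see also Robbins & Siegmund (1974). Our minimax criterion is that of Pollak (1978). He showed that its value over a compact range of such alternatives is $\log(1/\alpha)+\frac12\log\log(1/\alpha)+O(1)$. For neural net distances, the correction turns out to be a power of $\log(1/\alpha)$.

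**Proof techniques.** We mix over scales in the manner of Robbins (1970) and use the duality of Honda & Takemura (2010). The training step is analyzed by the offset Rademacher method of Liang et al. (2015). The entropy balance in the lower bound follows the ideas of Yang & Barron (1999). The main step here is to cap the stake of each learner. Its cumulative learning cost then depends on the evidence it must collect, and does not grow as $K\to0$ for a given amount of evidence.

## 3 Preliminaries

**Behavior distributions.** A random prompt $X$ is given to models $M$ and $M'$. A behavior function $B$ returns the scores $Y=B(X,M(X))$ and $Y'=B(X,M'(X))$ in $[0,1]^d$, where $d=1$ for a single behavior. We observe i.i.d. pairs $Z_t=(Y_t,Y_t')$ with law $Q$. The prompt is shared, so the dependence within a pair is arbitrary. We write $Qg=\mathbb E_Q[g(Z)]$.

**Assumption 1.** The class $\Phi$ consists of continuous functions $[0,1]^d\to[-q,q]$, where $0<q<1/2$. It is closed under multiplication by scalars in $[-1,1]$.

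This is the assumption used by Richter et al., with continuity of the networks made explicit. The neural net distance is $D(Q)=\sup_{\phi\in\Phi}\mathbb E_Q[\phi(Y)-\phi(Y')]$. For $0\le\epsilon<2q$ we test
$$\mathbf H_0:\ D(Q)\le\epsilon\qquad\text{against}\qquad\mathbf H_1:\ D(Q)>\epsilon .$$
Let $\Psi$ be the convex hull of $\Phi$, whose elements are ensembles of networks. Put
$$f_\psi(y,y')=\psi(y)-\psi(y')-\epsilon .$$
Then $|f_\psi|\le2$, and $P\in\mathbf H_0$ if and only if $Pf_\psi\le0$ for all $\psi\in\Psi$.

**Testing by betting.** A level-$\alpha$ test is a possibly randomized stopping time $\tau$ for $(Z_t)$ such that $\mathbb P_P(\tau<\infty)\le\alpha$ for all $P\in\mathbf H_0$. Suppose that a wealth process $W$ starts at one and is a nonnegative supermartingale under each null law. By Ville's inequality, the first time that $W_t\ge1/\alpha$ is such a test.

**Information.** Define
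$$K(Q)=\inf_{P\in\mathbf H_0}\mathrm{KL}(Q\|P),\qquad \ell(\alpha,K)=\log\frac1\alpha+\log\log\frac{16}K .$$
Every level-$\alpha$ test satisfies the following bound at every alternative (Agrawal et al., 2026, Theorem 3.1):
$$K(Q)\,\mathbb E_Q\tau\ge\log(1/\alpha).\tag{1}$$

## 4 Detecting Behavior Changes in Optimal Time

### 4.1 Auditing Test

Richter et al. multiply the wealth by $e^{-\epsilon}(1+\phi(Y_t)-\phi(Y'_t))$, where $\phi$ is trained on past data. Their condition requires the conditional expected logarithm of this factor to be eventually at least a positive multiple of $\sqrt{\log t/t}$, at every alternative.

**Proposition 1.** *Let $\epsilon>0$ and suppose that $\mathbf H_1$ is nonempty. There is an alternative at which, for every learning algorithm, this condition fails and the test of Richter et al. rejects with probability at most $\alpha$.*

*Proof.* Mixing an alternative with a point mass at $(y,y)$ scales $D$ linearly. Hence some $Q$ has $\epsilon<D(Q)\le e^\epsilon-1$. Under this $Q$, each factor has conditional mean at most $e^{-\epsilon}(1+D(Q))\le1$. Jensen's and Ville's inequalities give the two claims. ∎

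We therefore use *betting scores* $S=1+\lambda f_\psi$, with an ensemble $\psi\in\Psi$ and a *stake* $\lambda\ge0$. They satisfy $PS\le1$ for $P\in\mathbf H_0$. Since $S(y,y')+S(y',y)\le2$, a nonnegative betting score is at most $2$.

For $j\in\mathbb Z$ and $k\ge1$, let
$$\mathcal S_{j,k}=\{S=1+\lambda f_\psi:\ \psi\in\Psi,\ 0\le\lambda\le2^{-j},\ \min S\ge2^{-k}\}.$$
This set is convex and contains the constant $1$.

Learner $(j,k)$ plays $S^{j,k}_t=1$ in rounds $t\le|j|+k$. In later rounds it plays any $S^{j,k}_t\in\mathcal S_{j,k}$, chosen measurably from the past, such that
$$\sum_{i<t}\log S_t^{j,k}(Z_i)\ \ge\ \sup_{S\in\mathcal S_{j,k}}\sum_{i<t}\log S(Z_i)-\min\{1,4^{-j}\}.\tag{2}$$
Such a choice exists because $\mathcal S_{j,k}$ is separable in the uniform norm. Choose weights that sum to one, with
$$\pi_{j,k}\propto\frac{2^{-k}}{(|j|+2)\log^2(|j|+2)}.$$
The wealth and the **sequential test** are
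$$W_t=\sum_{j,k}\pi_{j,k}\prod_{i\le t}S^{j,k}_i(Z_i),\qquad \gamma=\inf\{t\ge1:W_t\ge1/\alpha\}.\tag{3}$$

Our bounds involve the size of the model class and the noise level of the alternative.

**Definition 1 (Entropy).** Let $V\ge1$ and $0<p<2$. The class $\Phi$ has *entropy $(V,p)$* if the covering numbers of $\Psi$ satisfy $\log N(\delta,\Psi,L^2(\mu))\le(V/\delta)^p$ for all $\delta>0$ and all finitely supported probability measures $\mu$. We set $\beta=p/(p+2)\in(0,1/2)$.

Every fixed ReLU architecture has such a bound. For $d=1$ one can take $p=1$, so that $\beta=1/3$ (Section 5).

**Definition 2 (Noise level).** For $Q\in\mathbf H_1$, let $v(Q)=\inf\{Qf_\psi^2:\ \psi\in\Psi,\ Qf_\psi>0\}$.

For example, suppose that the update leaves the model unchanged on a fraction $\theta$ of the prompts. On those prompts the pair is exchangeable, so $f_\psi$ has mean $-\epsilon$ there. This gives $v(Q)\ge\theta\epsilon^2$.

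**Theorem 1 (Detection time).** *Let $\Phi$ satisfy Assumption 1 and have entropy $(V,p)$. For every $\alpha\in(0,1)$, the test (3) has level $\alpha$. Let $Q\in\mathbf H_1$, and write $K=K(Q)$, $\Delta=D(Q)-\epsilon$ and $\ell=\ell(\alpha,K)$. The following hold with $C$ depending only on $p$.*

*(a) The test has power one, and*
$$\mathbb E_Q\gamma\le C\,\frac{\log(1/\alpha)+\log\log(16/\Delta)+V^p}{\Delta^2},\qquad\lim_{\alpha\to0}\frac{K\,\mathbb E_Q\gamma}{\log(1/\alpha)}=1 .$$

*(b) If $v(Q)\ge v$ for some $v\in(0,1]$ and $K\le v/512$, then*
$$K\,\mathbb E_Q\gamma\ \le\ \ell+C\Big(\frac{V^2\ell}{v}\Big)^{\beta}+C\Big(\frac{V^2}{v}\Big)^{p/2}.$$

*(c) If $v(Q)\ge v$ for some $v\in(0,1]$, then for any value of $K$,*
$$K\,\mathbb E_Q\gamma\le\ell+C'\ell^{(1+\beta)/2},$$
*where $C'$ depends only on $p$, $V$ and $v$.*

The proof is in Appendix A.2. The wealth process does not depend on $\alpha$, $V$, $p$ or $v$.

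### 4.2 Algorithm

In round $t$ the auditor takes four steps.

1. Train each learner with $|j|+k<t$ on the past pairs, according to (2).
2. Query both models on a new prompt and compute $Z_t$.
3. Multiply the capital of each of these learners by its betting score at $Z_t$.
4. Reject if the total capital, including that of the waiting learners, is at least $1/\alpha$.

Only finitely many learners are active in each round. Each maximizes a concave objective over a convex set of functions.

### 4.3 Lower Bound

Let $d=1$. We say that $\Phi$ *realizes $w$ jumps* if the following holds for every finite $F\subset[0,1]$: each function $F\to\{-q,q\}$ with at most $w$ sign changes is a limit of restrictions of members of $\Phi$.

Put $v_0=q^2/16$ and define
$$\mathcal A_\kappa=\{Q\in\mathbf H_1:\ v(Q)\ge v_0,\ \kappa\le K(Q)\le v_0/512\},$$
$$\mathcal R(\alpha,\kappa)=\inf_\tau\sup_{Q\in\mathcal A_\kappa}K(Q)\,\mathbb E_Q\tau .$$
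The infimum is over all level-$\alpha$ tests. They need not be betting tests, and they may depend on $\kappa$.

**Theorem 2 (Lower bound).** *Let $0<\epsilon\le q$. There are $c,\ell_0>0$ depending only on $q$, and $\kappa_0>0$ depending only on $q$ and $\epsilon$, with the following property. Suppose that $\Phi$ satisfies Assumption 1 and realizes $w\ge1$ jumps. If $\alpha\le1/2$, $\kappa\le\kappa_0$ and $\ell=\ell(\alpha,\kappa)\ge\max\{\ell_0,w\}$, then*
$$\mathcal R(\alpha,\kappa)\ \ge\ (1-\alpha)\ell+c\,w^{2/3}\ell^{1/3}.$$

The proof is in Appendix A.3.

## 5 Case Studies

### 5.1 One Behavior

Let $\mathrm{clip}$ denote truncation to $[-q,q]$. Consider the networks with one hidden layer of width $w$,
$$\Phi_w=\Big\{y\mapsto u\cdot\mathrm{clip}\Big(a_0+\sum_{i=1}^wa_i(b_iy+b_i')_+\Big):\ |u|\le1,\ a_i,b_i,b_i'\in\mathbb R\Big\}.$$

**Corollary 1.** *For $\Phi=\Phi_w$, under the conditions of Theorem 2,*
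$$(1-\alpha)\ell+c\,w^{2/3}\ell^{1/3}\ \le\ \mathcal R(\alpha,\kappa)\ \le\ (1-\alpha)\ell+C\,w^{2/3}\ell^{1/3},$$
*where $c$ and $C$ depend only on $q$. For any fixed fully connected ReLU architecture with unrestricted weights and the same clipping and scaling, $\mathcal R(\alpha,\kappa)=(1-\alpha)\ell+\Theta(\ell^{1/3})$, with constants that also depend on the architecture.*

The proof is in Appendix A.4. The factor $1-\alpha$ comes from spending nearly all of the error budget on an initial coin flip. Without the coin, the test (3) attains $\ell+Cw^{2/3}\ell^{1/3}$. It therefore attains the minimax value up to the constant in the second term whenever $\alpha\le\ell^{-2/3}$.

### 5.2 Multiple Behaviors

For any $d$, a fixed ReLU architecture has finite pseudo-dimension (Bartlett et al., 2019). The symmetric convex hull of a bounded class of finite pseudo-dimension satisfies the bound in Definition 1 for some $p<2$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.6.9). Theorem 1 therefore applies. In particular, $K\,\mathbb E_Q\gamma\le(1+o(1))\ell$ as $\ell\to\infty$, uniformly over alternatives with $v(Q)\ge v$.

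### 5.3 Unrestricted Model Classes

Consistency needs no entropy bound.

**Corollary 2.** *Under Assumption 1 alone, there is a wealth process whose threshold tests $\gamma$ have level $\alpha$ and satisfy, for every $Q\in\mathbf H_1$,*
$$\mathbb E_Q\gamma<\infty,\qquad K(Q)\,\mathbb E_Q\gamma\sim\log(1/\alpha)\quad\text{as }\alpha\to0.$$

The proof is in Appendix A.4.

## 6 Discussion

The detection time has three parts. The error guarantee costs $\log(1/\alpha)$, the unknown size of the shift costs $\log\log(1/K)$, and its unknown shape costs $w^{2/3}\ell^{1/3}$. The last term is nonparametric although the network has finitely many weights. The reason is that many networks can attain the tolerance at the same null law, and the best bet may be any ensemble of them.

The results have several limitations. We count model queries, and we do not claim that gradient ascent solves (2). Parts (b) and (c) of Theorem 1 need a positive noise level, which excludes $\epsilon=0$, although part (a) covers that case. For alternatives far from the null, we do not know the best exponent in part (c). The lower bound concerns tests that are valid for every dependence between the two scores, so an auditor who knows the scores to be independent may do better. Sharp second-order terms for $d>1$ and for $w>\ell$ are left open.

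## A Deferred Derivations and Proofs

### A.1 Oracle Bets

We first study a bettor who knows $Q$. The next lemma is an instance of the duality between log-optimal bets and information projections (Honda & Takemura, 2010; Larsson et al., 2025). We prove it for our class of bets.

**Lemma 1 (Duality).** *For $Q\in\mathbf H_1$, the number $K(Q)$ is the supremum of $Q\log S$ over nonnegative betting scores. In particular, $K(Q)\le\log2$.*

*Proof.* If $P\in\mathbf H_0$, then $PS\le1$, so Jensen's inequality gives $Q\log S\le\mathrm{KL}(Q\|P)$. The supremum therefore lies in $[0,K(Q)]$.

For the converse, fix $0\le r<K(Q)$. The set $\mathcal B=\{P:\mathrm{KL}(Q\|P)\le r\}$ is convex, weakly compact and disjoint from $\mathbf H_0$. The lower semicontinuous function $P\mapsto\sup_\psi Pf_\psi$ thus has a positive minimum on $\mathcal B$. By Sion's minimax theorem, a single $f=f_\psi$ satisfies $Pf>0$ for all $P\in\mathcal B$.

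In particular, $Qf>0$. Since $f(y,y')+f(y',y)\le0$, the minimum of $f$ is negative. Let $z_0$ attain it, and put $\lambda_{\max}=1/|f(z_0)|$.

Let $\lambda$ maximize the concave, upper semicontinuous function $\lambda\mapsto Q\log(1+\lambda f)$ on $[0,\lambda_{\max}]$, and set $S=1+\lambda f$. Then $\lambda>0$, and $S>0$ holds $Q$-almost surely. The first-order condition gives $Q(f/S)\ge0$, with equality unless $\lambda=\lambda_{\max}$. Hence $Q(1/S)=1-\lambda Q(f/S)\le1$, with equality unless $S(z_0)=0$.

The probability measure
$$P=S^{-1}Q+\big(1-Q(1/S)\big)\delta_{z_0}$$
therefore has $PS=1$, that is, $Pf=0$. It follows that $P\notin\mathcal B$, and so $r<\mathrm{KL}(Q\|P)\le Q\log S$. ∎

**Lemma 2 (Profitable stakes are small).** *Suppose that $v(Q)\ge v>0$. If $S=1+\lambda f_\psi$ is nonnegative and $Q\log S>0$, then $\lambda^2\le32K(Q)/v$.*

*Proof.* Jensen's inequality gives $Qf_\psi>0$, so $Qf_\psi^2\ge v$. The logarithm has second derivative at most $-1/4$ on $(0,2]$. Hence
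$$\log\frac{1+S}2\ge\frac12\log S+\frac{(S-1)^2}{32}.$$
The function $(1+S)/2$ is a nonnegative betting score. Taking expectations and applying Lemma 1 gives $K(Q)\ge\lambda^2v/32$. ∎

Write $G_{j,k}=\sup_{S\in\mathcal S_{j,k}}Q\log S$. Let $S$ be a nonnegative betting score with stake at most $2^{-j}$. Then $(1-2^{-k})S+2^{-k}$ belongs to $\mathcal S_{j,k}$. Concavity gives the first of the two bounds
$$G_{j,k}\ge(1-2^{-k})\,Q\log S,\qquad G_{j,k}\le\min\{K(Q),2^{-j}\}.\tag{4}$$
The second follows from Lemma 1 and $\log(1+\lambda f_\psi)\le\lambda$.

### A.2 Practical Test

In this subsection, $C$ depends only on $p$ and may change from line to line. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms, and $|\cdot|$ for the Euclidean norm. All suprema are measurable by separability.

**Lemma 3 (Learning cost).** *Let $\hat S\in\mathcal S_{j,k}$ be trained according to (2) on $n\ge1$ observations. Then*
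$$\big\|G_{j,k}-Q\log\hat S\big\|_2\le C\,2^k(4^{-j}V^2)^\beta\,n^{\beta-1}.$$

*Proof.* Put $\bar\lambda=2^{-j}$, $\eta=2^{-k}$, $a=\eta/8$ and $\xi=\min\{1,\bar\lambda^2\}$. Let $Q_n$ be the empirical measure. Fix $S^\circ\in\mathcal S_{j,k}$ with $nQ\log S^\circ\ge nG_{j,k}-\xi$. For $S\in\mathcal S_{j,k}$ write $u=\log(S/S^\circ)$, and let $\hat u$ correspond to $\hat S$.

*Curvature.* We have $e^{-|u|}\ge\eta/2$. The second derivative of $x\mapsto\log\cosh(x/2)$ is at least $e^{-|x|}/4$. Hence
$$\log\frac{S+S^\circ}{2S^\circ}=\frac u2+\log\cosh\frac u2\ge\frac{u+au^2}2 .$$
The midpoint $(\hat S+S^\circ)/2$ belongs to $\mathcal S_{j,k}$. Comparing it with $S^\circ$ under $Q$, and with $\hat S$ under $Q_n$, gives
$$0\le2\xi-n(Q\hat u+aQ\hat u^2),\qquad 0\le2\xi+n(Q_n\hat u-aQ_n\hat u^2).$$
Add the first inequality and twice the second to $n(G_{j,k}-Q\log\hat S)\le\xi-nQ\hat u$. This yields
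$$0\le n(G_{j,k}-Q\log\hat S)\le7\xi+F,\tag{5}$$
where
$$F=n\sup_u\big[2(Q_n-Q)u-a(Q+Q_n)u^2\big].$$
Here $F\ge0$, because $u=0$ is allowed.

*Symmetrization.* Replace $Q$ by the empirical measure of an independent sample $(Z_i')$. By Jensen's inequality, this can only increase $\|F\|_2$. Exchanging $Z_i$ with $Z_i'$ leaves the quadratic term unchanged. With independent uniform signs $\sigma_i$, the triangle inequality therefore gives
$$\|F\|_2\le2\Big\|\sup_{x\in\mathcal U}\big(2\langle\sigma,x\rangle-a|x|^2\big)\Big\|_2,\qquad\mathcal U=\{(u(Z_i))_{i\le n}:S\in\mathcal S_{j,k}\}.\tag{6}$$

*Entropy.* Condition on the sample, and let $\mu$ be the empirical measure of its $2n$ behavior scores. Two members of $\mathcal S_{j,k}$ with parameters $(\lambda,\psi)$ and $(\lambda',\psi')$ satisfy
$$\|u-u'\|_{L^2(Q_n)}\le\frac2\eta\Big(|\lambda-\lambda'|+\bar\lambda\|\psi-\psi'\|_{L^2(\mu)}\Big).$$
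Covering $[0,\bar\lambda]$ and $\Psi$ separately, we obtain
$$\log N(\delta,\mathcal U,|\cdot|)\le(A/\delta)^p\quad\text{for all }\delta>0,\qquad A=C\bar\lambda V\sqrt n/\eta .$$
Let $\Xi(r)=\sup\{\langle\sigma,x\rangle:x\in\mathcal U,\ |x|\le r\}$. Since $0\in\mathcal U$, Dudley's entropy bound (van der Vaart & Wellner, 1996, Corollary 2.2.5) gives
$$\|\Xi(r)\|_4\le C\int_0^{2r}(A/\delta)^{p/2}\,d\delta\le CA^{p/2}r^{1-p/2}.$$

*Peeling.* Split $\mathcal U$ into the ball $|x|\le r$ and the shells $2^ir<|x|\le2^{i+1}r$. Using $(2s-t)_+\le s^2/t$ for $t>0$, we get
$$\sup_{x\in\mathcal U}\big(2\langle\sigma,x\rangle-a|x|^2\big)\le2\Xi(r)+\sum_{i\ge0}\frac{\Xi(2^{i+1}r)^2}{a4^ir^2}.$$
The right side has $L^2$ norm at most $C(A^{p/2}r^{1-p/2}+A^pr^{-p}/a)$. Choose $r$ with $r^{p+2}=A^p/a^2$. Both terms in the bracket then equal
$$ar^2=\frac{(aA)^{2\beta}}a\le\frac C\eta(\bar\lambda^2V^2n)^\beta .$$
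Finally, $\xi\le(\bar\lambda^2V^2n)^\beta$. Combining these bounds with (5) and (6) proves the lemma. ∎

The second moment in Lemma 3 allows us to sum the learning cost up to a random time.

**Proposition 2 (Oracle inequality).** *Suppose that $G=G_{j,k}>0$. Set*
$$H=\log\frac2{\alpha\pi_{j,k}}+G(|j|+k),\qquad R=2^k\Big(\frac{4^{-j}V^2}G\Big)^\beta .$$
*Then $G\,\mathbb E_Q\gamma\le H+C\big(RH^\beta+R^{1/(1-\beta)}\big)$.*

*Proof.* Fix $n\ge1$, and put $T=\gamma\wedge n$ and $m=\mathbb E_QT\ge1$. We have $W_{T-1}<1/\alpha$, and all betting scores are at most $2$. Thus $W_T\le2/\alpha$, which implies
$$\sum_{t\le T}\log S^{j,k}_t(Z_t)\le\log\frac2{\alpha\pi_{j,k}}.$$
Let $r_t=G-Q\log S^{j,k}_t\ge0$. The event $\{T\ge t\}$ and the function $S_t^{j,k}$ are determined before round $t$. Taking expectations therefore gives
$$Gm\le\log\frac2{\alpha\pi_{j,k}}+\sum_t\mathbb E_Q\big[r_t\mathbf 1\{T\ge t\}\big].$$

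The waiting rounds contribute at most $G(|j|+k)$ to the sum. In the other rounds $t\ge2$, and Lemma 3 applies with $t-1$ observations. By the Cauchy–Schwarz and Markov inequalities, these rounds contribute at most
$$C2^k(4^{-j}V^2)^\beta\sum_{t\ge1}t^{\beta-1}\min\{1,m/t\}^{1/2}\le C2^k(4^{-j}V^2m)^\beta .$$
The last step uses $0<\beta<1/2$.

Thus $x=Gm$ satisfies $x\le H+CRx^\beta$. If $y=x-H$ is positive, then $y\le CR(H^\beta+y^\beta)$. So either $y\le2CRH^\beta$ or $y\le(2CR)^{1/(1-\beta)}$. Letting $n\to\infty$ finishes the proof. ∎

**Proof of Theorem 1.** Under the null, the capital of each learner is a nonnegative supermartingale, and so is $W$. Ville's inequality gives the level. Below we use $\beta/(1-\beta)=p/2$ and $\ell\ge1$.

*(a)* Choose $\phi$ with $Qf_\phi\ge\Delta/2$, and let $\lambda=\Delta/16$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$Q\log(1+\lambda f_\phi)\ge\lambda\Delta/2-4\lambda^2=\Delta^2/64.$$
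In particular, $K>0$. Take $k=1$, and take $j$ with $\lambda\le2^{-j}<2\lambda$. Then
$$G\ge\Delta^2/64,\qquad R\le2V^{2\beta},\qquad H\le\log(1/\alpha)+C\log\log(16/\Delta).$$
Since $RH^\beta\le H+R^{1/(1-\beta)}$, Proposition 2 gives the first bound. In particular, $\gamma<\infty$ almost surely.

For fixed $(j,k)$ with $G_{j,k}>0$, Proposition 2 also gives $\limsup_{\alpha\to0}\mathbb E_Q\gamma/\log(1/\alpha)\le1/G_{j,k}$. By Lemma 1 and (4), $\sup_{j,k}G_{j,k}=K$. Together with (1), this proves the limit.

*(b)* Choose $j$ such that
$$\sqrt{32K/v}\le2^{-j}<2\sqrt{32K/v}.\tag{7}$$
Since $K\le v/512$, we have $j\ge2$. By Lemma 2, every nonnegative betting score with $Q\log S>0$ has stake at most $2^{-j}\le1/4$. It is therefore at least $1/2$ everywhere and belongs to $\mathcal S_{j,1}$. Lemma 1 now gives $G_{j,1}=K$.

From $v\le1$ we get $j+2\le C\log(16/K)$, and (4) gives $K(j+1)\le1$. Therefore
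$$H\le\ell+C\log(2\ell)\le\ell+C\ell^\beta,\qquad R\le2(128V^2/v)^\beta .$$
As $V^2/v\ge1$, Proposition 2 proves the claim.

*(c)* By (b), we may assume that $K>v/512$. Choose $j$ as in (7). Since $K\le\log 2$, the value $|j|$ is bounded in terms of $v$. Choose $k$ with $2\ell^{(1-\beta)/2}\le2^k<4\ell^{(1-\beta)/2}$. Lemmas 1 and 2 and (4) give $G\ge(1-2^{-k})K$. Hence
$$K/G\le1+\ell^{-(1-\beta)/2},\qquad H\le\ell+C'\log(2\ell),\qquad R\le C'\ell^{(1-\beta)/2}.$$
Substituting these bounds into Proposition 2 proves the claim. ∎

### A.3 Lower Bound

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) in the following form. If $T$ is a bounded stopping time, the event $E$ is determined at time $T$, and $P,Q$ are equivalent, then
$$\mathrm{KL}(Q\|P)\,\mathbb E_QT\ge\mathbb P_Q(E)\log\frac1{\mathbb P_P(E)}-\log2 .\tag{8}$$

The proof builds many alternatives that share one closest null law. A test must divide its error budget at that law among their sizes and their shapes.

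**Proof of Theorem 2.** Throughout, $\ell_0$ is taken large enough in terms of $q$. Set
$$s=\frac\epsilon{2q}\le\frac12,\qquad r=\lceil w/2\rceil,\qquad m=\lceil(\ell/r)^{1/3}\rceil,\qquad N=rm,\qquad h=r^{2/3}\ell^{1/3}.$$
Since $r\le\ell$, we have $N\ge h\ge\ell^{1/3}$ and $\ell/m^2\ge h/4$.

*Step 1: a null law.* Choose distinct points $x_{b,i}\in(0,1)$, for $1\le b\le r$ and $1\le i\le m$, increasing in lexicographic order. Define
$$P_0=s\,\delta_{(1,0)}+\frac{1-s}4\big(\delta_{(1,0)}+\delta_{(0,1)}\big)+\frac{1-s}{4N}\sum_{b,i}\big(\delta_{(x_{b,i},0)}+\delta_{(0,x_{b,i})}\big).$$
Every function $\psi$ bounded by $q$ satisfies
$$P_0f_\psi=s\big(\psi(1)-\psi(0)-2q\big)\le0 .\tag{9}$$
Thus $P_0\in\mathbf H_0$.

*Step 2: ensembles that attain the tolerance.* For $\omega\in\{0,1\}^N$, put
$$\psi_\omega(0)=-q,\qquad\psi_\omega(1)=q,\qquad\psi_\omega(x_{b,i})=-q+\frac{2q(i-1+\omega_{b,i})}m .$$
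For $l=1,\dots,m$, consider the function that equals $q$ at $1$ and at the points with $i-1+\omega_{b,i}\ge l$, and equals $-q$ at the other points. The average of these $m$ functions is $\psi_\omega$. Each of them starts at $-q$, ends at $q$, and can decrease only when $b$ changes. Each therefore has at most $2r-1\le w$ sign changes. So $\psi_\omega$ is a limit of members of $\Psi$ on these points.

Write $f_\omega=f_{\psi_\omega}$. By (9), $P_0f_\omega=0$. Moreover,
$$q^2/2\le P_0f_\omega^2\le1 .$$
The lower bound comes from the atom at $(0,1)$. The upper bound holds because $P_0f_\omega^2$ is the variance of a variable bounded by $2q$.

By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ words in $\{0,1\}^N$ at pairwise Hamming distance at least $N/4$. Keep a set $\Omega$ of $\lceil e^{c_1h}\rceil$ of them, where $c_1=q^2/1600$. Distinct $\omega,\omega'\in\Omega$ satisfy
$$P_0(f_\omega-f_{\omega'})^2\ge\frac{1-s}{2N}\cdot\frac N4\cdot\frac{4q^2}{m^2}\ge\frac{q^2}{4m^2}.\tag{10}$$

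*Step 3: alternatives.* For $0<\lambda\le\lambda_0=\epsilon/100$, let $Q=Q_{\lambda,\omega}=(1+\lambda f_\omega)P_0$. Its density lies in $[1/2,3/2]$. The functions $1+\lambda f_\psi$ with $\psi\in\Psi$ are nonnegative betting scores. Letting $\psi\to\psi_\omega$ and using Lemma 1 gives $K(Q)\ge\mathrm{KL}(Q\|P_0)$. The reverse inequality holds because $P_0$ is null. Since $x^2/3\le(1+x)\log(1+x)-x\le x^2$ for $|x|\le1/2$, we obtain
$$q^2\lambda^2/6\le K(Q)=\mathrm{KL}(Q\|P_0)\le\lambda^2\le v_0/512 .\tag{11}$$

Suppose that $\psi\in\Psi$ and $Qf_\psi>0$. By (9), $0<s(\psi(1)-\psi(0)-2q)+4\lambda$, and so $\psi(1)-\psi(0)\ge q$. The point $(0,1)$ has $Q$-mass at least $1/16$. Hence $Qf_\psi^2\ge q^2/16$, which shows that $v(Q)\ge v_0$.

Set $\kappa_1=q^2\lambda_0^2/6$ and $\kappa_0=\kappa_1^2/16$. Consider the stakes $\lambda=2^{-i}\lambda_0$ for the integers $i\ge0$ with $4^{-i}\kappa_1\ge\kappa$. All the corresponding laws $Q_{\lambda,\omega}$ belong to $\mathcal A_\kappa$. Since $\kappa\le\kappa_0$, the number $J$ of these stakes satisfies
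$$J\ge\log_4(\kappa_1/\kappa)\ge\tfrac13\log(16/\kappa).$$

*Step 4: choosing the size.* Let $\tau$ be any level-$\alpha$ test. To each of the $J$ stakes attach the time window $(n_-,n_+]$, where $n_-=\lambda^{-2}\ell^{-2}$ and $n_+=\lambda^{-2}\ell^3$. Each integer lies in at most $1+5\log_4\ell\le\ell/3$ windows. So some stake satisfies
$$\mathbb P_{P_0}(n_-<\tau\le n_+)\le\frac{\alpha\ell}{3J}\le\ell e^{-\ell}.\tag{12}$$
Fix this stake. Write $Q_\omega=Q_{\lambda,\omega}$, with probabilities $\mathbb P_\omega$ and expectations $\mathbb E_\omega$. We may assume that $K(Q_\omega)\mathbb E_\omega\tau\le2\ell$ for all $\omega\in\Omega$. Otherwise the claimed bound holds for this $\tau$ with any $c\le1$.

*Step 5: locating the stopping time.* Let $n_0=\lfloor\ell/(2\lambda^2)\rfloor$. Then $n_-<\ell/(4\lambda^2)\le n_0\le n_+$. For every $\omega\in\Omega$,
$$\mathbb P_\omega(\tau\le n_-)\le\alpha+\sqrt{n_-\lambda^2/2}\le\alpha+1/\ell,$$
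$$\mathbb P_\omega(n_-<\tau\le n_0)\le\big((1+\lambda^2)^{n_0}\,\ell e^{-\ell}\big)^{1/2}\le\sqrt\ell\,e^{-\ell/4}\le1/\ell,$$
$$\mathbb P_\omega(\tau>n_+)\le\frac{12}{q^2\ell^2}\le1/\ell .$$
The first line uses Pinsker's inequality and (11). The second uses the Cauchy–Schwarz inequality, (12) and $P_0(1+\lambda f_\omega)^2\le1+\lambda^2$. The third uses Markov's inequality and (11).

*Step 6: choosing the shape.* Let $\hat\omega$ maximize the likelihood of the first $n_0$ observations over $\Omega$. The densities are at most $3/2$. By (10), the Hellinger affinity of two distinct alternatives is therefore
$$1-\tfrac12P_0\Big(\sqrt{1+\lambda f_\omega}-\sqrt{1+\lambda f_{\omega'}}\Big)^2\le1-\frac{\lambda^2q^2}{48m^2}.$$
Apply Markov's inequality to the square root of each likelihood ratio, and take a union bound. This gives
$$\mathbb P_\omega(\hat\omega\ne\omega)\le|\Omega|\exp\Big(-\frac{n_0\lambda^2q^2}{48m^2}\Big)\le2e^{c_1h-q^2h/768}\le2e^{-c_1h}\le1/\ell .$$

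Define $E_\omega=\{n_0<\tau\le n_+,\ \hat\omega=\omega\}$. By the last display and Step 5, $\mathbb P_\omega(E_\omega)\ge1-\alpha-4/\ell$. These events are disjoint, so by (12) some $\omega$ satisfies
$$\mathbb P_{P_0}(E_\omega)\le\ell e^{-\ell-c_1h}.$$
The event $E_\omega$ is determined at time $\tau\wedge\lceil n_+\rceil$. Hence (8) and (11) give
$$K(Q_\omega)\,\mathbb E_\omega\tau\ge\Big(1-\alpha-\frac4\ell\Big)(\ell+c_1h-\log\ell)-\log2\ge(1-\alpha)\ell+\frac{c_1h}4 .$$
The last step uses $\alpha\le1/2$, $h\ge\ell^{1/3}$ and $\ell\ge\ell_0$. Since $h\ge w^{2/3}\ell^{1/3}/2$, the theorem holds with $c=c_1/8$. ∎

### A.4 Model Classes

**Proof of Corollary 1.** *Lower bound.* Take crossing points $t_1<\dots<t_n$ in $(0,1)$, with $1\le n\le w$. There is a continuous function with slopes $\pm1$ and knots at the midpoints $(t_i+t_{i+1})/2$ that changes sign exactly at the $t_i$. It uses $n-1$ hidden units for the knots and one for the linear term. After multiplication by a large positive or negative constant and clipping, it realizes either sign pattern on any finite set that avoids the $t_i$. Constant patterns are realized by the bias. So $\Phi_w$ realizes $w$ jumps, and Theorem 2 applies.

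*Entropy.* Each member of $\Phi_w$ has at most $w+1$ monotone pieces. Every ensemble therefore has total variation at most $w+1$, and is a difference of two nondecreasing functions bounded by $w+2$. Monotone functions with values in $[0,1]$ have $L^2(\mu)$ entropy at most $C/\delta$, uniformly in $\mu$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). Thus $\Phi_w$ has entropy $(Cw,1)$.

*Upper bound.* Reject at time one with probability $\alpha(1-1/\ell)$, and otherwise run (3) at level $\alpha/\ell$. This test has level $\alpha$. For $Q\in\mathcal A_\kappa$ we have $\ell(\alpha/\ell,K(Q))\le\ell+\log\ell$. Theorem 1(b) gives
$$K(Q)\,\mathbb E_Q\tau\le1+\Big(1-\alpha+\frac\alpha\ell\Big)\big(\ell+\log\ell+Cw^{2/3}\ell^{1/3}+Cw\big).$$
Since $w\le\ell$, this is at most $(1-\alpha)\ell+Cw^{2/3}\ell^{1/3}$ after enlarging $C$.

A fixed fully connected ReLU architecture has a bounded number of linear pieces and represents every affine function on $[0,1]$. It therefore has entropy $(V,1)$ for some $V$ and realizes one jump. The same two arguments apply. ∎

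**Proof of Corollary 2.** Choose a sequence $(\phi_i)$ that is uniformly dense in $\Phi$, and let $\Phi^{(n)}=\{u\phi_i:i\le n,\ |u|\le1\}$. The convex hull of $\Phi^{(n)}$ is bounded and has dimension at most $n$, so this class has entropy $(Cn,1)$. Let $W^{(n)}$ be its wealth process, and put $W=\sum_{n\ge1}2^{-n}W^{(n)}$.

Under $\mathbf H_0$, this is a nonnegative supermartingale starting at one. It reaches $1/\alpha$ no later than the test for $\Phi^{(n)}$ stops at level $2^{-n}\alpha$. Any $Q\in\mathbf H_1$ is an alternative for $\Phi^{(n)}$ when $n$ is large, so Theorem 1(a) gives $\mathbb E_Q\gamma<\infty$.

Let $K_n(Q)$ be the information number for $\Phi^{(n)}$. Every betting score that is bounded away from zero is a uniform limit of betting scores built from the classes $\Phi^{(n)}$. By Lemma 1 and (4), $K_n(Q)\uparrow K(Q)$. Theorem 1(a) gives $\limsup_{\alpha\to0}\mathbb E_Q\gamma/\log(1/\alpha)\le1/K_n(Q)$ for all large $n$. Letting $n\to\infty$ and using (1) completes the proof. ∎
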